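# How Long Can Ties Affect the Conditional Error Probability in NN-Pattern Discrimination?

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider nearest neighbour discrimination between two classes from $n$ iid observations in $R^d$, with the Euclidean or the maximum norm. Chen and Kong found the condition on the atoms under which the conditional error probability converges to the Cover–Hart limit when ties go to the least index. Let $D_n$ be the expected difference between the largest and the smallest conditional error over all ways of breaking ties. Under their condition $D_n\to0$, and we study how slow this convergence can be.

For large $d$ we construct nonatomic distributions for which $D_n$ exceeds an absolute constant from $n=2$ up to a sample size doubly exponential in $d$. For $d\ge3$ we construct nonatomic distributions for which $D_n$ eventually exceeds any given nonincreasing sequence $\varepsilon_n$ with $\sum\varepsilon_n/n<\infty$.

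These examples are nearly extremal. Under the Chen–Kong condition, $\sum_{i\le K}D_{2^i}$ is at most $Cd^42^d$ for the maximum norm. For the Euclidean norm it is at most $C\kappa(2d+2)^{2+\log^*K}$, where $\kappa$ is the strict kissing number.

## § 1 Introduction and Results

Suppose that $(\theta,X),(\theta_1,X_1),(\theta_2,X_2),\dots$ are iid with values in $\{0,1\}\times R^d$. Write $Q$ for the distribution of $X$, and put
$$\eta(x)\triangleq P(\theta=1\mid X=x),\qquad R\triangleq2E[\eta(X)(1-\eta(X))].$$
Throughout, $\|\cdot\|$ is the Euclidean norm or the maximum norm. Let $\mathcal I_n(x)$ be the set of indices $i\le n$ that minimize $\|X_i-x\|$.

Chen and Kong [1] classify $x$ by the label of the least index in $\mathcal I_n(x)$. They proved that the conditional error probability $L_n$ of this rule tends to $R$ in probability if and only if
$$\eta(a)\in\{0,\tfrac12,1\}\quad\text{for every atom }a\text{ of }Q.\tag{1}$$

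We ask how far this theorem can be made uniform in the choice of the index. The choice may depend on the labels, as it does when the training sample has been sorted by class, or when the tied neighbours vote. Whatever choice is made, the conditional error lies between
$$L_n^-\triangleq\int\min_{i\in\mathcal I_n(x)}|\theta_i-\eta(x)|\,Q(dx),\qquad L_n^+\triangleq\int\max_{i\in\mathcal I_n(x)}|\theta_i-\eta(x)|\,Q(dx),$$
and both values are attained. Put
$$D_n\triangleq E(L_n^+-L_n^-).\tag{2}$$
A short argument (Lemma 1) shows that (1) is equivalent to $D_n\to0$. Our subject is the speed of this convergence.

Earlier work does not address this speed. Bai [2] gave an exponential bound for $L_n$ itself. Particular methods of breaking ties are analysed in [3] and [4, Ch. 11]. Cesari and Colomboni [5] prove convergence of the risk for a class of rules that includes the least index and the uniformly random index. Holst and Irle [6] show that the limiting risk for discrete distributions can depend on the rule. Collins, Kumari and Pestov [7] give a compact ultrametric space in which ties persist. Much other work, for example [8], assumes that ties have probability zero, which can fail for nonatomic $Q$. We know of no published distribution-free bound on the decay of $D_n$. Since the error itself can converge arbitrarily slowly [4, Ch. 7], one might expect that there is none.

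Let $\kappa$ be the largest number of nonzero vectors $u_i\in R^d$ such that
$$\|u_i-u_k\|>\max(\|u_i\|,\|u_k\|)\qquad(i\ne k).\tag{3}$$
For the maximum norm $\kappa=2^d$. For the Euclidean norm $\kappa$ is the strict kissing number, and $e^{d/8}\le\kappa\le3^d$. Our lower bound is as follows.

**Theorem 1.** There is an absolute constant $c>0$ with the following property. Let $g\ge2$ and $j\ge1$ be integers with $g^j\le\kappa$. Let $a_1,a_2,\ldots\in[0,1]$ satisfy $\sum a_i\le g^{j-1}$. Then some distribution on $\{0,1\}\times R^d$ satisfies (1) and
$$D_n\ge c\,a_i/j\qquad\text{for }g^{i-1}<n\le g^i,\quad i=1,2,\dots.\tag{4}$$
The same inequalities can be achieved with $Q$ nonatomic, in $R^{d+2}$ for the Euclidean norm and in $R^{d+1}$ for the maximum norm.

In these examples $L_n^+$ and $L_n^-$ are the errors of the least index rule after the sample has been sorted with class 1 first and class 0 first, respectively.

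With $g=2$ and $j=\lfloor\log_2\kappa\rfloor$, Theorem 1 makes $\sum_iD_{2^i}$ at least a constant times $\kappa/d$. The next theorem shows that little more is possible. Here $C$ denotes absolute constants, and $\log^*K$ is the number of times $\log_2$ must be applied to $K$ to reach a value at most 1.

**Theorem 2.** Suppose that (1) holds. Let $n_1,\dots,n_K$ be integers with $n_1\ge2$ and $n_{i+1}\ge2n_i$. Then
$$\sum_{i=1}^KD_{n_i}\le\begin{cases}C\kappa\,d^4&\text{for the maximum norm,}\\ C\kappa\,(2d+2)^{2+\log^*K}&\text{for the Euclidean norm.}\end{cases}\tag{5}$$

Thus ties cannot keep a fixed influence over arbitrarily many doublings of the sample size. The longest possible range is doubly exponential in the dimension.

**Corollary 1.** Fix an integer $j\ge2$. Let $N_d$ be the supremum of those $N$ for which some distribution in dimension $d$ satisfying (1) has $D_n\ge c/j$ for all $2\le n\le N$. Then $N_d<\infty$, and as $d\to\infty$,
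$$\kappa^{1-1/j}\le\log N_d\le\kappa^{1+o(1)}.$$
In particular $\log\log N_d$ is of order $d$. This last statement remains true if only nonatomic $Q$ are admitted.

Now fix $d$. Call a positive nonincreasing sequence $\varepsilon_n$ *attainable* if some distribution satisfying (1) has $D_n\ge\varepsilon_n$ for all large $n$. Write $\log^{(k)}$ for the $k$ times iterated logarithm.

**Corollary 2.**

1° If $\sum\varepsilon_n/n<\infty$, then $\varepsilon_n$ is attainable. One may take $Q$ nonatomic when $d\ge3$, or $d\ge2$ for the maximum norm.

2° For the maximum norm, every attainable sequence has $\sum\varepsilon_n/n<\infty$.

3° For the Euclidean norm, every attainable sequence has $\sum_{n\le N}\varepsilon_n/n=O(\log^{(k)}N)$ for every $k$.

Hence for both norms, every $k\ge1$ and $\beta>0$, the rate
$$\big[\log n\cdots\log^{(k-1)}n\,(\log^{(k)}n)^\beta\big]^{-1}$$
is attainable if and only if $\beta>1$. We have not determined whether the dependence on $\log^*K$ can be removed from (5). So the exact integral test is proved only for the maximum norm.

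## § 2 Proof of the Theorems

Let $U(x,r)$ and $S(x,r)$ be the open ball and the sphere with centre $x$ and radius $r>0$. When $x$ and $r$ are understood, we write
$$b\triangleq Q(U(x,r)),\qquad s\triangleq Q(S(x,r)),\qquad m\triangleq b+s.$$
For $x$ in the support of $Q$ we have $b>0$. The symbol $\sum_r$ denotes summation over the countably many $r>0$ with $s>0$.

Let $p_n$ be the probability that $\min_{i\le n}\|X_i-X\|$ is positive and is attained at least twice. Let $\pi_n(x,r)$ be the probability that $U(x,r)$ contains no sample point and $S(x,r)$ contains at least two. For $n\ge2$,
$$p_n=\int\sum_r\pi_n(x,r)\,Q(dx),\qquad\pi_n(x,r)\le(1-b)^{n-2}\min(1,ns)^2.\tag{6}$$
With $h=\lfloor n/2\rfloor$ we have $n\le3h$ and $n-2\ge2(h-1)$, so
$$\pi_n(x,r)\le25\,(1-b)^{h-1}e^{-hb}\min(1,hs)^2.\tag{7}$$
Finally, by (2),
$$D_n=E\big[\,|1-2\eta(X)|\,;\ \text{both labels occur among the }\theta_i,\ i\in\mathcal I_n(X)\big].\tag{8}$$

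**Lemma 1.** If (1) holds, then $D_n\le p_n\to0$. Otherwise $\liminf D_n>0$.

*Proof.* If (1) fails at $a$, then (8) gives $\liminf D_n\ge Q\{a\}|1-2\eta(a)|>0$. Suppose (1) holds. When the nearest distance is zero, $X$ is a.s. an atom, and this event contributes nothing to (8). Hence $D_n\le p_n$.

For $0\le k\le d$ let $E_k$ be a countable union of $k$-dimensional affine subspaces with the largest possible measure, and let $E_{-1}=\emptyset$. Consider the sets $A=F\setminus E_{k-1}$, where $F$ is one of the subspaces forming $E_k$. They are countable in number and cover $R^d$. Every proper affine subspace of $F$ meets $A$ in a null set.

We claim that for almost every $x\in A$, $Q(A\cap S(x,r))=0$ for all $r>0$. This is trivial for $k=0$. For the maximum norm, $S(x,r)$ lies in $2d$ hyperplanes that miss $x$. For the Euclidean norm and $k\ge1$, $Q$ has no atom in $A$, and the bisector of two distinct points of $A$ meets $A$ in a null set. The claim then follows from Fubini's theorem.

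By the density theorem [9, 2.9.8], $s/m\to0$ as $r\to0$ for almost every $x$. Fix such an $x$ in the support and $0<\delta<1$, and choose $r_0$ so that $s\le\delta b$ for $r<r_0$. The intervals $(b,m)$ belonging to different radii are disjoint. Therefore (6) gives
$$\sum_{r<r_0}\pi_n\le\delta\sum_{r<r_0}n^2sb\,e^{2-nb}\le\delta e^2\int_0^\infty n^2te^{-nt/2}dt=4e^2\delta.$$
The remaining terms add up to at most $(1-Q(U(x,r_0)))^n\to0$. So $p_n\to0$ by dominated convergence. ∎

**Lemma 2.** For the maximum norm, $\kappa=2^d$. For the Euclidean norm, let $\tau$ be the largest number of unit vectors with mutual distances at least 1. Then
$$\max(2,e^{d/8},\tau/2)\le\kappa\le\tau\le3^d.$$

*Proof.* For the maximum norm, the vectors of $\{-1,1\}^d$ satisfy (3), while two vectors in one closed orthant do not.

For the Euclidean norm, (3) forces angles greater than $\pi/3$, so $\kappa\le\tau$. Comparing volumes gives $\tau\le3^d$, and $\kappa\ge2$ is clear. Take a maximal set of unit vectors $u_i$ with mutual distances greater than 1. The caps $\langle\cdot,u_i\rangle\ge\frac12$ cover the unit sphere, and each has normalized area at most $e^{-d/8}$. Hence $\kappa\ge e^{d/8}$.

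Given $\tau$ unit vectors $v_i$ with mutual distances at least 1, choose $w$ with $\langle v_i,w\rangle>0$ for at least half of them. For small $t>0$ the corresponding vectors $v_i-tw$ have norm less than 1, so they satisfy (3). ∎

Our examples place point masses at the vertices of a tree whose branches carry a continuous measure. This arrangement comes from Preiss's example in Hilbert space (see [7, § 2]). In $R^d$ the branching is limited by $\kappa$.

**Lemma 3.** There is $\lambda\in(0,\frac1{10}]$ with the following property. For any rooted tree in which each vertex has at most $\kappa$ children, one can assign points $y_w\in U(0,2)$ to the vertices and infinite branches $w$ so that the following holds. Let a branch $\xi$ pass through a vertex $v$ of depth $l\ge0$ and its child $v'$, and put $r=\|y_\xi-y_v\|$. Then $\lambda^{l+1}\le r\le2$, and
$$\|y_\xi-y_w\|\ge r+4\lambda^{l+1}\tag{9}$$
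for every vertex or branch $w\ne v$ outside the subtree rooted at $v'$.

*Proof.* Take $u_1,\dots,u_\kappa$ as in (3), with norms at most 1. Choose $\lambda>0$ so that $\|u_i\|\ge10\lambda$ and $\|u_i-u_k\|\ge\|u_i\|+10\lambda$ for $i\ne k$. Put the root at 0. Put the children of a vertex $v$ of depth $l$ at distinct points $y_v+\lambda^lu_i$. Put each branch at the limit of its vertices.

The subtree of such a child lies within $2\lambda^{l+1}$ of the child. If $y_{v'}=y_v+\lambda^lu_i$, it follows that
$$8\lambda^{l+1}\le r\le\lambda^l(\|u_i\|+2\lambda).$$
Points in the subtrees of the other children of $v$ are at distance at least $\lambda^l(\|u_i\|+6\lambda)$ from $y_\xi$. The same estimates at the proper ancestors of $v$ show that all remaining points are at distance at least $6\lambda^l$. This gives (9). ∎

We turn to the upper bounds. The covering argument in the next lemma is the classical one for the centred maximal function; see [10] for its sharp constants.

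**Lemma 4.** For the maximum norm and every $Q$,
$$\int\sum_r\Big(\frac sm\Big)^2\Big(1+\log\frac mb\Big)Q(dx)\le Cd^42^d.$$

*Proof.* Let $H$ be a hyperplane perpendicular to a coordinate axis. For $x\notin H$ in the support, let $\rho(x)$ be its distance from $H$. Let $\alpha(x)=Q(H\cap S(x,\rho(x)))$, and put $u_H=\alpha/m$ and $v_H=\alpha/b$, with $b$ and $m$ taken at radius $\rho(x)$. Put $u_H=v_H=0$ elsewhere. We claim that for $t>0$,
$$Q(u_H>t)\le2^dQ(H)/t,\qquad Q(v_H>t)\le3^dQ(H)/t.\tag{10}$$

Let $\gamma\ge0$, and let $E$ be a compact set of such points $x$ with $\alpha(x)>tQ(U(x,\rho(x)+\gamma))$. Choose $x_1\in E$ maximizing $\rho$, delete $U(x_1,\rho(x_1)+\gamma)$ from $E$, and repeat. The process exhausts $E$ in finitely many steps, and
$$\|x_i-x_k\|\ge\max(\rho(x_i),\rho(x_k))+\gamma\qquad(i\neq k).$$
Consider the spheres $S(x_i,\rho(x_i))$ through a point $z$. No two of the vectors $x_i-z$ have the same sign pattern in $\{-,0,+\}^d$. If $\gamma>0$, no two lie in the same closed orthant. Thus $Q(E)\le t^{-1}\sum\alpha(x_i)$ is at most $3^dQ(H)/t$, and at most $2^dQ(H)/t$ if $\gamma>0$. By inner regularity, the cases $\gamma\downarrow0$ and $\gamma=0$ give (10).

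Since $u_H\le1$, integration of (10) yields
$$\int u_H^2\,dQ\le2^{d+1}Q(H),\qquad\int\log^+(3^{-d}v_H)\,dQ\le Q(H).\tag{11}$$
For each $(x,r)$ with $s>0$, some face of $S(x,r)$ has mass at least $s/(2d)$. If $H$ is the hyperplane of that face, then
$$\Big(\frac sm\Big)^2\Big(1+\log\frac mb\Big)\le4d^2u_H^2\big(1+\log(1+2dv_H)\big)\le4d^2\big(3d\,u_H^2+\log^+(3^{-d}v_H)\big).$$
For fixed $x$, different radii give different hyperplanes. As $\sum_HQ(H)\le d$, the lemma follows from (11). ∎

Euclidean spheres do not split into finitely many disjoint families in this way, and a different argument is needed. Call a finite set of spheres *separated* if, whenever two of them have different centres, the distance between the centres is at least the larger radius. The two parts of the next lemma go back to Stone [11] and to the proof of the Besicovitch covering theorem in [12].

**Lemma 5.** In a separated set of Euclidean spheres:

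1° at most $\tau$ members pass through any one point;

2° the members that meet a given sphere $S_0$ and have radius at least that of $S_0$ have at most $5^d$ different centres.

*Proof.* Two members through $z$ have different centres, and these subtend an angle of at least $\pi/3$ at $z$. This proves 1°.

For 2°, let $S_0=S(0,1)$. A member $S(x,r)$ of the kind in question has $r\ge1$ and $\|x\|\le r+1$. Put $\bar x=x$ if $\|x\|\le2$, and $\bar x=2x/\|x\|$ otherwise. Let $x'\ne x$ be another such centre, with $\|x'\|\le\|x\|$.

- If $\|x\|\le2$, then $\|\bar x-\bar x'\|\ge r\ge1$.
- If $\|x'\|\le2<\|x\|$, then $\|\bar x-\bar x'\|\ge r-\|x\|+2\ge1$.
- If $\|x'\|>2$, then $\|\bar x-\bar x'\|\ge2(r-\|x\|+\|x'\|)/\|x'\|\ge1$.

So the points $\bar x$ have norm at most 2 and mutual distances at least 1. By volume there are at most $5^d$ of them. ∎

The following lemma is the main step.

**Lemma 6.** Let $M\ge2$, and let $h_1,\dots,h_K>0$ satisfy $h_{i+1}\ge2h_i$. For each $i$, let $\mathcal S_i$ be a separated set of Euclidean spheres in which at most $M^2$ spheres share a centre and every sphere has $Q(S)\ge1/(Mh_i)$. Then
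$$T\triangleq\sum_{i=1}^K\sum_{S\in\mathcal S_i}\min\Big(Q(S),\frac1{h_i}\Big)\le C\tau(2d+2)^{2+\log^*K}\log M.$$

*Proof.* Put $q=d+1$. Say that $S\in\mathcal S_i$ has *level* $i$ and *weight* $\min\{1,1/(h_iQ(S))\}$. Copies of one sphere at different levels are counted separately.

An $\ell$-*window* is a set of at most $\ell$ consecutive levels. Let $F_\ell(z)$ be the maximum, over $\ell$-windows, of the total weight of the spheres through $z$ with levels in the window. Put $\phi(\ell)=\tau^{-1}\int F_\ell\,dQ$. Then $\phi$ is nondecreasing and $T=\tau\phi(K)$. By 1° of Lemma 5, $F_\ell\le\tau\ell$, so $\phi(\ell)\le\ell$. We shall prove that, for positive integers $\ell$ and $\ell'$,
$$\phi(\ell)\le q(\phi(\ell')+2)+1\qquad\text{whenever}\quad2^{\ell'}\ge T(2\ell5^dM^2)^q.\tag{12}$$

*An exceptional set.* Consider the nonempty intersections $A$ of $q$ spheres, repetitions allowed, whose levels lie in one $\ell$-window. Call $A$ *light* if $Q(A)<2^{-\ell'}/h_k$, where $k$ is the highest of these levels. Let $Z$ be the union of the light intersections.

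To specify an intersection, first choose its sphere $S$ of least radius, of level $i$ say. Each of the other $d$ spheres meets $S$ and has one of at most $2\ell$ levels. By 2° of Lemma 5, each can be chosen in at most $2\ell5^dM^2$ ways. Also
$$1/h_k\le1/h_i\le M\min(Q(S),1/h_i).$$
Summing over $S$, we obtain
$$Q(Z)\le2^{-\ell'}MT(2\ell5^dM^2)^d\le1/\ell.$$
Hence $Z$ contributes at most 1 to $\phi(\ell)$.

*Points outside $Z$.* Fix $z\notin Z$ and an $\ell$-window. List the spheres through $z$ with levels in this window as $S_1,S_2,\dots$, in order of nondecreasing level. Each set $S_1\cap\dots\cap S_t$ is the intersection of $S_1$ with an affine subspace, and hence with its own affine hull. Whenever this set shrinks, the dimension of its hull drops. So the list splits into at most $q$ runs, on each of which the intersection is a fixed set $A$.

Consider a run that begins at level $k$. Its set $A$ is the intersection of the first spheres of this run and of the earlier runs. Since $z\in A\setminus Z$, we have $Q(A)\ge2^{-\ell'}/h_k$.

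The spheres of the run with levels below $k+\ell'$ have total weight at most $F_{\ell'}(z)$. A sphere of the run with level $i\ge k+\ell'$ contains $A$, so its weight is at most
$$2^{\ell'}h_k/h_i\le2^{k+\ell'-i}.$$
By 1° of Lemma 5, these weights add up to at most $2\tau$. Thus $F_\ell(z)\le q(F_{\ell'}(z)+2\tau)$, and (12) follows.

*Iteration.* Put
$$B=\log_2^+T+q\log_2(2\cdot5^dM^2),\qquad\Phi(u)=\phi(\lfloor4Bu\rfloor)+5\quad(u\ge1).$$
Since $B\ge2q^2\ge8$, we have $q\log_2(4B)\le2B$. For $u\ge2$, apply (12) with $\ell=\lfloor4Bu\rfloor$ and
$$\ell'=\lceil B+q\log_2\ell\rceil\le3B+1+q\log_2u\le4B\log_2u.$$
Because $2q+6\le5q$, this gives $\Phi(u)\le q\,\Phi(\log_2u)$.

Starting from $u=K$, we reach $1\le u<2$ after $t\le\log^*K$ steps. There $\Phi(u)\le8B+5\le9B$. Hence $T\le\Lambda B$, where $\Lambda=9\tau q^t$. Finally $\log_2^+T\le T/(2\Lambda)+\log_2(2\Lambda)$ and $\tau\le3^d$, so
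$$T\le2\Lambda\big[q\log_2(2\cdot5^dM^2)+\log_2(2\Lambda)\big]\le C\tau q^{t+2}(1+t)\log M.$$
Since $1+t\le2^t$, the lemma follows. ∎

We can now prove the results of § 1.

**Proof of Theorem 1.** For $i\ge1$, the *cells of generation $i$* are the intervals $[kg^{-i},(k+1)g^{-i})\subset[0,1)$. For $i\le0$ the only cell is $[0,1)$.

For $\nu=1,\dots,j$, the cells of generations $\nu-j,\nu,\nu+j,\dots$ form a tree under inclusion. Each vertex has at most $g^j\le\kappa$ children. Embed these $j$ trees by Lemma 3, and translate them so that their roots are at least 10 apart. Each $t\in[0,1)$ determines a branch of tree $\nu$, with position $x_\nu(t)$. By Lemma 3 the map $x_\nu$ is injective and avoids the positions of the vertices.

Regard $[0,1)$ as a circle, and lay arcs $J_1,J_2,\dots$ end to end around it, starting at 0. Take $J_i$ to be the shortest arc of length at least $a_i$ that consists of whole cells of generation $i-j$. This is possible because the partitions into cells are nested. The total length is at most
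$$\sum_i\big(a_i+\min(1,g^{j-i})\big)\le g^{j-1}+j+1\le3g^{j-1}.$$
Hence each $t$ lies in at most $3g^{j-1}$ arcs.

The distribution consists of three parts.

- For each $\nu$, take $1/(2j)$ times the image of Lebesgue measure under $x_\nu$, with $\eta=0$.
- For each $i\ge1$ and each cell of generation $i-j$ in $J_i$, put mass $g^{1-i}/10$ at the corresponding vertex, with $\eta=\frac12$. Call this mass a *hub* of index $i$.
- Spread any remaining mass uniformly on a distant segment, with $\eta=0$.

A hub of index $i\ge j$ at a cell $I$ has mass $|I|g^{1-j}/10$. By the bound on the overlap of the arcs, the hubs of index at least $j$ at cells contained in any given cell $I'$ have total mass at most $\frac3{10}|I'|$. The hubs of index less than $j$ have total mass at most $\frac2{10}$. So the first two parts have mass at most 1, and the distribution is well defined. Its only atoms are the hubs, so (1) holds.

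Let $g^{i-1}<n\le g^i$, $t\in J_i$, and $x=x_\nu(t)$ with $\nu\equiv i\pmod j$. Let $I'$ be the cell of generation $i$ containing $t$. Its parent carries a hub of mass at least $1/(10n)$. The subtree of $I'$ carries mass at most
$$\big(\tfrac12+\tfrac3{10}\big)g^{-i}\le\frac4{5n}.$$
By (9), all the remaining mass is strictly farther from $x$ than this hub.

With probability at least $\frac15$, no sample point falls in the subtree of $I'$. Given this, the observations are still independent. For each of the two labels, each observation falls on the hub with that label with probability at least $1/(20n)$. Split the sample into two groups, each of size at least $n/3$, and look for label 0 on the hub in one group and label 1 in the other. This shows that both labels occur among the nearest neighbours of $x$ with probability at least
$$c_0\triangleq\tfrac15(1-e^{-1/60})^2.$$
The points $x$ considered have $\eta(x)=0$ and total mass at least $a_i/(2j)$. Hence (8) gives (4) with $c=c_0/2$.

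To remove the atoms in the Euclidean case, add two coordinates. Spread each hub of depth $l$ uniformly over the circle of radius $\lambda^{l+1}$ about its vertex in the new coordinates. For the maximum norm, add one coordinate and use a segment of half-length $\lambda^{l+1}$.

In either case the point $x$ above is equidistant from all points of its hub; for the maximum norm this uses $r\ge\lambda^{l+1}$. That distance has grown by at most $\lambda^{l+1}$, and no other distance from $x$ has decreased. By (9) the preceding argument applies unchanged. ∎

**Proof of Theorem 2.** By Lemma 1 it suffices to prove (5) with $p_{n_i}$ in place of $D_{n_i}$. We do so for every $Q$. Put $h_i=\lfloor n_i/2\rfloor$, so that $h_{i+1}\ge2h_i$.

*The maximum norm.* We have
$$\sum_ie^{-h_ib}\min(1,h_is)^2\le C\Big(\frac sm\Big)^2\Big(1+\log\frac mb\Big).$$
Indeed, if $s\le b$, the sum is at most $(s/b)^2\sum_i(h_ib)^2e^{-h_ib}\le C(s/m)^2$. If $s>b$, then $s/m>\frac12$. In that case the terms with $h_i\le1/s$ or $h_i\ge1/b$ have a bounded sum, and at most $1+\log_2(s/b)$ terms remain. Now (5) follows from (6), (7) and Lemma 4.

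*The Euclidean norm.* Fix $h=h_i$, and put $y=e^{-hb}\min(1,hs)$. Then
$$y\le\sum_M\frac2M\,1\{y\ge1/M\},\tag{13}$$
where $M$ runs over $2,4,8,\dots$. Call a radius $r$ *$M$-heavy for $x$* if $y\ge1/M$. Such a radius has $s\ge1/(Mh)$ and $b\le(\log M)/h$. The spheres about $x$ with $M$-heavy radii, except the largest, lie in the open ball of the largest. So there are at most $1+M\log M\le M^2$ of them.

Draw $Y_1,\dots,Y_h$ independently from $Q$. Let $\mathcal S_i^M$ consist of the spheres $S(Y_l,r)$ such that $r$ is $M$-heavy for $Y_l$ and $U(Y_l,r)$ contains no $Y_{l'}$ with $l'\ne l$. This set is separated, and
$$E\sum_{S\in\mathcal S_i^M}\min\Big(Q(S),\frac1h\Big)=\int\sum_{r\ M\text{-heavy}}(1-b)^{h-1}\min(1,hs)\,Q(dx).$$
Combining this with (6), (7) and (13), we get
$$\sum_{i=1}^Kp_{n_i}\le\sum_M\frac{50}M\,E\sum_{i=1}^K\sum_{S\in\mathcal S_i^M}\min\Big(Q(S),\frac1{h_i}\Big).$$
For each $M$, Lemma 6 applies to every realization of $\mathcal S_1^M,\dots,\mathcal S_K^M$. Since $\tau\le2\kappa$ and $\sum_M(\log M)/M<\infty$, we obtain (5). ∎

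**Proof of Corollary 1.** In Theorem 1 take $g=\lfloor\kappa^{1/j}\rfloor$, with $a_i=1$ for $i\le g^{j-1}$ and $a_i=0$ otherwise. For large $d$ this gives
$$\log N_d\ge g^{j-1}\log g\ge\kappa^{1-1/j}.$$
Starting from dimension $d-2$, or $d-1$ for the maximum norm, gives the nonatomic examples.

Conversely, suppose $D_n\ge c/j$ for $2\le n\le N$, and put $K=\lfloor\log_2N\rfloor$. By Theorem 2, for either norm,
$$K\le Cj\kappa(2d+2)^{4+\log^*K}.$$
This bounds $K$ for each $d$. If $K\ge\kappa$, then $d\le8\log K$, so the last factor is $K^{o(1)}$ as $d\to\infty$. Hence $K\le\kappa^{1+o(1)}$. ∎

**Proof of Corollary 2.** If $\sum\varepsilon_n/n<\infty$, then $\sum_i\varepsilon_{2^i}<\infty$. Apply Theorem 1 with $g=2$ and $j=1$, taking $a_i=\varepsilon_{2^{i-1}}/c$ for sufficiently large $i$ and $a_i=0$ otherwise. This proves 1°.

If $\varepsilon_n$ is attainable, then
$$\sum_{n\le N}\frac{\varepsilon_n}n\le O(1)+\sum_{1\le i\le\log_2N}D_{2^i}.$$
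Parts 2° and 3° follow from Theorem 2, because $(2d+2)^{\log^*N}=O(\log^{(k)}N)$ for fixed $d$ and $k$. ∎
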